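\documentclass[11pt,leqno]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newcommand{\domek}{\rule{0.09in}{0.09in}}
\newcommand{\eps}{{\epsilon}_{M}}
\newcommand{\Oe}{\mathcal O(\eps^{\,2})}
\newcommand{\cnt}[1]{\langle #1\rangle}
\newtheorem{theor}{Theorem}

\begin{document}

\title{{\Large On the backward stability of the divide-and-conquer\\
Horner and Goertzel algorithms: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smoktunowicz and Wr\'obel proved that their divide-and-conquer
algorithm PEMA for polynomial evaluation is componentwise backward
stable. We prove their theorem by one short induction, which removes
the first level of the algorithm instead of adding the last one. No
auxiliary lemma and no formula for the accumulated errors is needed,
and the degree may be arbitrary. In the appendix we prove the
stability of Goertzel's algorithm without Chebyshev polynomials, with
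the constant $6(N^2+1)$ in place of $10(N+1)^2$.
\end{abstract}

\noindent{\small\it AMS subject classification: 65G50.}

\noindent{\small\it Keywords: Backward error, polynomial evaluation,
divide-and-conquer.}

\section{Introduction}

The purpose of this note is to simplify the error analysis of the
algorithm PEMA (Polynomial Evaluation Modified Algorithm) of
Smoktunowicz and Wr\'obel \cite{sw}. It computes
\begin{equation}\label{poly}
w(z)=\sum_{n=0}^{N}a_nz^n,\qquad a_0,\dots,a_N,\,z\in\mathbb C,
\end{equation}
by applying a given method $W$, such as Horner's or Goertzel's, to
polynomials of degree at most $s$.

Following \cite{sw}, we call a method for (\ref{poly}) componentwise
backward stable, with constants $A_N$ and $Z_N$, if its computed
result has the form
\begin{equation}\label{stab}
\tilde w(z)=\sum_{n=0}^{N}[a_n(1+\Delta_n)]\,[z(1+\beta)]^n,
\end{equation}
where $|\Delta_n|\le A_N\eps+\Oe$, $|\beta|\le Z_N\eps+\Oe$, and
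$\eps$ denotes the machine precision.

For Horner's rule $Z_N=0$ and $A_N$ is linear in $N$ (Cf.\
\cite{wilk}). Goertzel's algorithm was analyzed for Fourier sums by
Gentleman \cite{gen}, and for complex polynomials in
\cite[Theorem 2]{sw}, where $Z_N=0$ and $A_N\approx10(N+1)^2$. The
main result of \cite{sw}, Theorem 1, concerns $N=s^p$. It says that if
$W$ has the constants $A_s$ and $0$ in degree $s$, then PEMA has the
constants $p(A_s+sc)$ and $c$, where $c\,\eps$ bounds the relative
error of one multiplication. For fixed $s$ the perturbation of the
coefficients is thus logarithmic in $N$.

The only earlier proof known to us is the original one. It follows the
order of the computation. The errors in the successive powers of $z$
are collected in a product $1+\gamma_m$, which is estimated by a
geometric series. A lemma then expands every intermediate coefficient
of level $m$ in the original data, at the point $z(1+\gamma_m)$. This
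point moves with $m$, so at each level the expansions already
obtained, of degree $s^{m-1}-1$, have to be transferred to a new
point.

We argue in the opposite direction. After its first level PEMA is
again PEMA, applied to computed data, so the theorem can serve as its
own induction hypothesis. The remaining levels perturb $z^s$ by one
unit $c\,\eps$, the computation of $z^s$ adds $s-1$ units, and an
$s$th root turns these $s$ units back into one. The lemma, the product
and the series are then unnecessary, and only blocks of degree less
than $s$ are ever transferred to a new point. The proof is in section
3.2.

The ingredients are not new. Absorbing the error of a power into $z$
by extracting a root is already the idea of \cite{sw}. Passing errors
from the last operation to the first is the usual way to compose
backward error bounds. It is formalized in \cite{bean} and \cite{zh},
and \cite[Example 4.10]{zh} contains the halving of the error at a
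real multiplication, which is our root step for $s=2$. The same
backward contraction underlies the shadowing of computed orbits (Cf.\
\cite{hyg}). Our notation is Stewart's error counter (Cf.\
\cite[Chapter 3]{higham}) in the exponential form of Olver
\cite{olver}. What we add is the arrangement of the induction.

The stability of both classical methods is also proved below, so that
the bounds for the two versions of PEMA are self-contained. The
algorithms are unchanged, and for numerical tests we refer to
\cite[section 4]{sw}.

\section{Classical polynomial evaluation schemes}

We recall the two usual choices of $W$. Let $N\ge1$ and $z=x+iy$ with
$x,y\in\mathbb R$. A polynomial of degree $0$ is always evaluated by
copying its coefficient.

\bigskip
\noindent{\large\bf Algorithm 1 (Horner's rule)}
\nopagebreak
\begin{flushleft}
$w:=a_N$\\
for $n=N-1,\dots,0$: \quad $w:=a_n+z\,w$\\
return $w$
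\end{flushleft}

\medskip
\noindent{\large\bf Algorithm 2 (Goertzel's algorithm)}
\nopagebreak
\begin{flushleft}
$\hat p:=2x$, \quad $\hat q:=-(x^2+y^2)$, \quad $b_{N+1}:=0$, \quad
$b_N:=a_N$\\
for $n=N-1,\dots,1$: \quad
$b_n:=a_n+\hat p\,b_{n+1}+\hat q\,b_{n+2}$\\
return $(a_0+x\,b_1+\hat q\,b_2)+i\,(y\,b_1)$
\end{flushleft}

\section{The polynomial evaluation modified algorithm (PEMA)}

Fix an integer $s\ge2$. Cutting (\ref{poly}) into blocks of $s$ terms
gives
\[
w(z)=\sum_j\Bigl(\sum_k a_{js+k}\,z^k\Bigr)(z^s)^j .
\]
Throughout this section $0\le j\le\lfloor N/s\rfloor$, $0\le k\le s-1$
and $js+k\le N$, so the last block may be shorter than the others.

\bigskip
\noindent{\large\bf Algorithm 3 (PEMA, recursive form)}
\nopagebreak
\begin{enumerate}
\item If $N\le s$, evaluate $w(z)$ by $W$ and stop.
\item Compute each $a'_j=\sum_k a_{js+k}z^k$ by $W$, and compute
$z'=z^s$ by $s-1$ successive multiplications.
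\item Evaluate $\sum_j a'_j(z')^j$ by PEMA.
\end{enumerate}

For $N=s^p$ this performs exactly the operations of
\cite[Algorithm 3]{sw}. The last block is then the single coefficient
$a_N$, and the $m$th execution of step 2 produces the quantities
called $a_j^{(m)}$ and $z_m$ there. For $s=2$ the splitting is that of
Estrin \cite{estrin}.

\subsection{Cost of PEMA}

In degree $d$, Horner's rule replaces $d+1$ coefficients by one number
at the price of $d$ multiplications. Hence for $N\le s^p$ PEMA with
Horner's rule spends $N$ multiplications in the calls of $W$, and at
most $(p-1)(s-1)$ on the powers.

\subsection{Error analysis of PEMA}

We use the model of complex floating-point arithmetic (cfl) of
\cite{sw}. The data are machine numbers, there is no underflow or
overflow, and
\begin{equation}\label{model}
\begin{aligned}
cfl(a+b)&=(a+b)(1+\delta), &\qquad |\delta|&\le\eps,\\
cfl(ab)&=ab\,(1+\eta), & |\eta|&\le c\,\eps .
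\end{aligned}
\end{equation}
Here $c=1+\sqrt2$ in general and $c=1$ if one factor is real. For real
$z$ we may therefore take $c=1$ everywhere. In the terms $\Oe$ the
parameters $s$ and $p$ are fixed, and the implied constants do not
depend on the coefficients or the argument.

Let $\cnt r$ stand for any number $e^\theta$ with $\theta\in\mathbb C$
and $|\theta|\le r\,\eps+\Oe$, or equivalently for any $1+\delta$ with
$|\delta|\le r\,\eps+\Oe$. Different occurrences may have different
values. Adding and scaling exponents gives
\begin{equation}\label{rules}
\cnt r\cnt{r'}=\cnt{r+r'},\qquad \cnt r^{\,t}=\cnt{|t|\,r}
\quad(t\in\mathbb R),
\end{equation}
where $(e^\theta)^t$ means $e^{t\theta}$. In particular, the power
computed in step 2 is
\begin{equation}\label{power}
\tilde z'=z^s\,\cnt{(s-1)c}.
\end{equation}
About $W$ we assume only that, for any data of degree $d\le s$, it
returns
\begin{equation}\label{W}
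\sum_{n=0}^{d}a_n\cnt{A_s}\,z^n .
\end{equation}
Conditions (\ref{power}) and (\ref{W}) are contained in the hypotheses
(7)--(9) of \cite{sw}, where $A_d$ increases with $d$. The proof uses
nothing else about the arithmetic.

\begin{theor}
Let $p\ge1$ and $N\le s^p$, and let $W$ satisfy {\rm(\ref{W})}. Then
the result of PEMA in cfl is
\[
\tilde w(z)=\sum_{n=0}^{N}[a_n(1+\Delta_n)]\,[z(1+\beta)]^n,
\]
with $|\beta|\le c\,\eps+\Oe$ and $|\Delta_n|\le B_p\,\eps+\Oe$, where
\[
B_p=pA_s+(p-1)(s-1)c\;\le\;p\,(A_s+sc).
\]
\end{theor}

\noindent{\it Proof.} We show by induction on $p$ that
$\tilde w(z)=\sum_n a_n\cnt{B_p}\zeta^n$ for some $\zeta=z\cnt c$
independent of $n$. If $N\le s$, and in particular if $p=1$, this
follows from (\ref{W}) with $\zeta=z$.

Otherwise step 3 applies PEMA to the computed data $\tilde a'_j$,
$\tilde z'$, of degree at most $s^{p-1}$. By the induction hypothesis
and (\ref{power}),
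\begin{equation}\label{outer}
\tilde w(z)=\sum_j\tilde a'_j\,\cnt{B_{p-1}}\,\omega^j,
\qquad \omega=\tilde z'\cnt c=z^s\cnt{sc}.
\end{equation}
Taking the $s$th root of the factor $\cnt{sc}$, we get
$\omega=\zeta^s$ with $\zeta=z\cnt c$. Then $z^k=\zeta^k\cnt{kc}$ by
(\ref{rules}), so (\ref{W}) and $k\le s-1$ give
\[
\tilde a'_j=\sum_k a_{js+k}\cnt{A_s}\,z^k
=\sum_k a_{js+k}\cnt{A_s+(s-1)c}\,\zeta^k .
\]
Substitute this in (\ref{outer}). Since $B_{p-1}+A_s+(s-1)c=B_p$, we
obtain $\tilde w(z)=\sum_{j,k}a_{js+k}\cnt{B_p}\,\zeta^{js+k}$.
\domek

\medskip
\noindent{\bf Remark 1.} For $N=s^p$ this gives \cite[Theorem 1]{sw},
with the same $\beta$. Indeed, let $1+\delta_m$ be the factor in
(\ref{power}) at level $m$, and let $\beta'$ belong to the recursive
call. The proof sets $1+\beta=[(1+\delta_1)(1+\beta')]^{1/s}$, and
$\beta=0$ for $p=1$. Hence
$1+\beta=\prod_{m=1}^{p-1}(1+\delta_m)^{1/s^m}$, which is the number
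$1+\gamma_p$ of \cite{sw}.

\medskip
\noindent{\bf Remark 2.} The same proof makes the higher-order terms
explicit. Suppose that the relative perturbations in (\ref{W}) are at
most $A_s\eps$ in modulus and that $M\eps<1$, where $M=\max(A_s,c)$.
Put $\epsilon_*=\eps/(1-M\eps)$. If $|\delta|\le r\,\eps$ and
$r\le M$, then
$|\log(1+\delta)|\le|\delta|/(1-|\delta|)\le r\,\epsilon_*$. Thus
(\ref{rules})--(\ref{W}) remain true when $\cnt r$ means $e^\theta$
with $|\theta|\le r\,\epsilon_*$, and we get
\[
|\beta|\le e^{c\,\epsilon_*}-1,\qquad
|\Delta_n|\le e^{B_p\epsilon_*}-1 .
\]

It remains to check (\ref{W}) for the classical methods. In Algorithm
1 each coefficient passes through at most $N$ multiplications and $N$
additions, so it acquires a factor $\cnt{(c+1)N}$. Algorithm 2 is
treated in the appendix. Together with Theorem 1 this gives the
following constants.

\begin{center}
{\footnotesize Table 1: Admissible constants in (\ref{stab}) for
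$N\le s^p$.}

\medskip
\begin{tabular}{|c|c|c|}
\hline Algorithm & $A_N$ & $Z_N$\\
\hline Horner & $(c+1)N$ & $0$\\
\hline Goertzel & $6(N^2+1)$ & $0$\\
\hline PEMA(Horner) & $ps(2c+1)$ & $c$\\
\hline PEMA(Goertzel) & $6p(s^2+1)+psc$ & $c$\\
\hline
\end{tabular}
\end{center}

\section*{Appendix. Error analysis of Goertzel's algorithm}

Theorem 1 does not depend on this appendix, which replaces the proof
of \cite[Theorem 2]{sw}. As in \cite{gen} and \cite{sw}, we regard the
local errors as changes of the coefficients. Instead of solving the
recurrence by Chebyshev polynomials, we use the fact, familiar in
signal processing (Cf.\ \cite{os}), that $b_n-\bar z\,b_{n+1}$ obeys
Horner's recurrence.

Let $\tilde b_n$ be the computed values, with
$\tilde b_{N+1}=\tilde b_{N+2}=0$, and let $\hat p=z+\bar z$ and
$\hat q=-z\bar z$ be exact. Define the local errors $\eta_n$ by
\begin{equation}\label{local}
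\begin{aligned}
\tilde b_n&=a_n+\eta_n+\hat p\,\tilde b_{n+1}+\hat q\,\tilde b_{n+2}
\qquad(1\le n\le N),\\
\tilde w(z)&=a_0+\eta_0+z\,\tilde b_1+\hat q\,\tilde b_2 .
\end{aligned}
\end{equation}
As in \cite{sw}, multiplications by $2$ and by $i$ are exact. Every
other product has a real factor, so each rounding contributes a factor
$1+\delta$ with $|\delta|\le\eps$. A term which undergoes $r$
roundings has relative error at most $\kappa_r=(1+\eps)^r-1$, and
$\kappa_r+\kappa_{r'}\le\kappa_{r+r'}$.

In either line of (\ref{local}), the term $a_n$ undergoes at most
three roundings and $\hat q\,\tilde b_{n+2}$ at most six (two in
$\hat q$, one product, three sums). The terms
$\hat p\,\tilde b_{n+1}$, $x\,\tilde b_1$ and $y\,\tilde b_1$ undergo
at most three, four and two. Both $|\hat p|\kappa_3$ and
$|x|\kappa_4+|y|\kappa_2$ are at most $|z|\kappa_6$. Therefore
\begin{equation}\label{eta}
|\eta_n|\le\kappa_6\bigl(|a_n|+|z|\,|\tilde b_{n+1}|
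+|z|^2|\tilde b_{n+2}|\bigr),\qquad 0\le n\le N.
\end{equation}

Put $h_0=\tilde w(z)$ and $h_n=\tilde b_n-\bar z\,\tilde b_{n+1}$ for
$1\le n\le N+1$. Then $h_{N+1}=0$, and (\ref{local}) reads
$h_n=a_n+\eta_n+z\,h_{n+1}$. Hence
\begin{equation}\label{horner}
z^nh_n=\sum_{k=n}^{N}(a_k+\eta_k)z^k,\qquad 0\le n\le N.
\end{equation}
Let $g=\sum_{n=0}^N|a_nz^n|$ and $E=\sum_{n=0}^N|\eta_nz^n|$. By
(\ref{horner}) we have $|\tilde w(z)-w(z)|\le E$ and
$|z^nh_n|\le g+E$. Since
$|z^n\tilde b_n|\le|z^nh_n|+|z^{n+1}\tilde b_{n+1}|$, it follows that
\[
|z^n\tilde b_n|\le(N+1-n)(g+E),\qquad 1\le n\le N.
\]
Multiplying (\ref{eta}) by $|z|^n$ and summing over $n$ now gives
\[
E\le\kappa_6\Bigl(g+\Bigl[\frac{N(N+1)}2+\frac{N(N-1)}2\Bigr](g+E)\Bigr)
\le\tau\,(g+E),
\]
where $\tau=(N^2+1)\kappa_6$. If $\tau<1$, then
$|\tilde w(z)-w(z)|\le E\le\tau g/(1-\tau)$.

Finally we distribute the error over the coefficients, in the manner
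of Oettli and Prager \cite{op}. Set $\Delta_n=0$ if $a_nz^n=0$, and
otherwise
\[
\Delta_n=\frac{\tilde w(z)-w(z)}{g}\cdot\frac{|a_nz^n|}{a_nz^n}.
\]
Then $\sum_n a_n\Delta_nz^n=\tilde w(z)-w(z)$; for $g=0$ both sides
vanish. This proves the following result.

\begin{theor}
If $\tau=(N^2+1)\bigl((1+\eps)^6-1\bigr)<1$, then the result of
Goertzel's algorithm in cfl is
\[
\tilde w(z)=\sum_{n=0}^{N}a_n(1+\Delta_n)z^n,\qquad
|\Delta_n|\le\frac{\tau}{1-\tau}=6(N^2+1)\,\eps+\Oe.\quad\domek
\]
\end{theor}

The hypothesis is weaker than that of \cite[Theorem 2]{sw}: the
condition $10(N+1)^2\eps\le0.1$ already gives $\tau\le0.07$.

\end{document}
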